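# A Compactness Proof That Stage Learners Follow Best-Reply Dynamics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kash, Friedman, and Halpern showed that stage learners in an anonymous game with countably many agents and finitely many actions follow approximate best-reply dynamics. We give a simpler, self-contained proof, consisting of one variance bound and one finite cover of the simplex. It also yields a stronger conclusion. If the exploration rate is below a threshold depending on the game and on $e$, then in every stage all but an $e$ fraction of the agents learn an *exact* best reply to the current term of an *exact* best-reply sequence. The threshold is not explicit. For parameters prescribed in advance, as the original theorem allows, we recover the approximate conclusion and show that the exact one can fail.

## 1. INTRODUCTION

An agent in a large distributed system often sees nothing but its own actions and payoffs. *Stage learning* is designed for such an agent. It holds one action for a block of rounds, experiments now and then, and moves to the action that paid best on average. Kash, Friedman, and Halpern [5, Theorem 3.5] (KFH from now on) proved that, in a large anonymous game with suitable parameters, most stage learners follow an approximate best-reply sequence. If all such sequences converge, play is near equilibrium after finitely many stages.

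The difficulty is that the mistakes of one stage alter the payoffs of the next. KFH handle this by tracking the mistakes. They define when a perturbed population is close to an ideal one, convert closeness into a norm bound, and convert that bound into an inclusion between sets of approximate best replies. An induction then carries closeness from stage to stage. The input is a learning lemma whose proof, sketched in [5] with details referred to [3], uses concentration first for the sample sizes and then for the sample means.

In Section 3, we show that the mistakes need not be tracked. We round the population in each stage, independently of the other stages, to a point of a fixed finite set. Rounding inflates regret by at most a constant factor, and on a finite set a small enough regret must be zero. The rounded populations therefore form an exact best-reply sequence. This replaces the closeness relation, the two lemmas about it, and the induction. Moreover, the only thing we need from the learners is small *average* regret, which a variance bound provides.

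The complete proof is Lemma 3.1 and Theorem 3.2. Section 3.5 compares our statement with that of KFH and checks that no choice of parameters they allow is lost.

## 2. RELATED WORK

The model and the theorem are due to KFH [5], who took the learning rule from Friedman and Shenker [3]. A journal version appeared as [6], and our numbering refers to [5]. We know of no proof of the theorem other than that of KFH.

One way to handle approximate solutions is to show that each lies near an exact one. Anderson [1] develops this as a general principle. For learning in games, the closest results are those of Leslie and Collins [7] and of Swenson et al. [8], who treat an approximate best reply as a small perturbation of an exact best reply to a nearby point. That is a statement about a single step. To obtain a sequence, the same point must serve as the reply in one step and as the environment in the next, and our cover is built to ensure this. In dynamical systems such a conclusion is called *shadowing*; see Yin [9] for set-valued maps.

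Two further ingredients are borrowed. Driving errors below the least of finitely many positive payoff gaps is a familiar device, used for example by Arslan and Yüksel [2] with finitely many policies. Here there is a continuum of distributions, so the finite set must first be constructed. Our variance bound for an average of binomially many samples is a standard calculation in nonparametric regression [4, Chapter 4].

## 3. THEORETICAL RESULTS

### 3.1 Large Anonymous Games

A *large anonymous game* $\Gamma=(\mathbb N,A,P,\Pr)$ has the following parts [5].

- The agents are indexed by $\mathbb N$. The *fraction* of agents with a property is its limiting frequency.
- $A$ is a finite set of $k\ge2$ actions. An element of the simplex $\Delta(A)$ describes either a mixed action or the behavior of a population.
- $P\subset\mathbb R$ is a finite set of payoffs. Let $M=\max_{p\in P}|p|$.
- An agent that plays $a$ while the population plays $\rho$ receives a payoff drawn from $\Pr_{a,\rho}\in\Delta(P)$, with mean $u(a,\rho)$. The dependence on $\rho$ is Lipschitz, so for some $K>0$ we have $|u(a,\rho)-u(a,\rho')|\le K\|\rho-\rho'\|_1$ for all $a,\rho,\rho'$.

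### 3.2 Best-Reply Dynamics

Define the *regret* against $\rho$ of an action $a$, and of a distribution $\sigma$, by

$$r(a,\rho)=\max_{b\in A}u(b,\rho)-u(a,\rho),\qquad r(\sigma,\rho)=\sum_{a\in A}\sigma(a)\,r(a,\rho).$$

Both are nonnegative and $2K$-Lipschitz in $\rho$. For $\eta\ge 0$, the set of *$\eta$-best replies* to $\rho$ is $ABR_\eta(\rho)=\{a: r(a,\rho)\le\eta\}$.

An *$\eta$-best-reply sequence* starts at the uniform distribution $\rho_0$ and has each $\rho_{n+1}$ supported on $ABR_\eta(\rho_n)$. It *converges* if it is eventually constant. When $\eta=0$, we call replies and sequences *exact*. Thus a sequence starting at $\rho_0$ is exact if and only if $r(\rho_{n+1},\rho_n)=0$ for all $n$. An exact sequence is an $\eta$-best-reply sequence for every $\eta$.

### 3.3 Stage Learners

Let $a_\epsilon$ be the mixed action that puts probability $1-\epsilon$ on $a$ and $\epsilon/(k-1)$ on each other action. Time is divided into stages of $\tau=\lceil1/\epsilon^2\rceil$ rounds. During a stage, an *$\epsilon$-stage learner* has a *base action* $a$ and plays $a_\epsilon$ in every round. It then computes, for each action $b$, the average payoff $V(b)$ that $b$ earned in that stage, with $V(b)=0$ if $b$ was not played. It *learns* an action maximizing $V$, which becomes its next base action. The first base action is chosen uniformly.

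We make explicit two conventions behind the use of the strong law of large numbers (SLLN) in [5]. Every draw of an action or a payoff uses fresh independent randomness, and agents break ties by a common rule, which may be randomized.

Let $\sigma_n$ be the distribution of base actions in stage $n$. By the SLLN, $\sigma_0$ is uniform, and in every round of stage $n$ the population plays

$$\hat\rho_n=\sum_{a}\sigma_n(a)\,a_\epsilon,\qquad\text{so that}\qquad\|\hat\rho_n-\sigma_n\|_1\le2\epsilon. \tag{1}$$

Agents that share a base action therefore have independent, identically distributed experiences during the stage. Applying the SLLN to each of these $k$ groups shows that $\sigma_{n+1}$ is the law of the action learned by a single agent that draws its base action from $\sigma_n$ and faces $\hat\rho_n$.

Only countably many applications of the SLLN are involved. So with probability 1 all these fractions exist and follow one deterministic sequence $\sigma_0,\sigma_1,\ldots$, which we study from now on. The following lemma says that learned actions have small regret on average.

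**LEMMA 3.1.** *If all agents are $\epsilon$-stage learners and $0<\epsilon\le1/2$, then for all $n$,*

$$r(\sigma_{n+1},\hat\rho_n)\le kM\sqrt{2k\epsilon}.$$

**PROOF.** Consider an agent with a given base action in stage $n$, and let $D_a=V(a)-u(a,\hat\rho_n)$. The number $N$ of times it plays $a$ is binomial, with parameters $\tau$ and some $q\ge\epsilon/k$. Given the agent's actions, the $N$ payoffs from $a$ are independent, with mean $u(a,\hat\rho_n)$ and variance at most $M^2$. Hence $\mathbb E[D_a^2\mid N]$ is at most $M^2/N$ if $N\ge1$, and at most $M^2$ if $N=0$. In both cases it is at most $2M^2/(N+1)$. Since

$$\mathbb E\,\frac1{N+1}=\int_0^1\mathbb E\,x^N\,dx=\int_0^1(1-q+qx)^\tau\,dx\le\frac1{(\tau+1)q}\le k\epsilon,$$

we get $\mathbb E|D_a|\le(\mathbb E D_a^2)^{1/2}\le M\sqrt{2k\epsilon}$.

Let $b$ be the learned action and $b^*$ an exact best reply to $\hat\rho_n$. Since $V(b)\ge V(b^*)$,

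$$r(b,\hat\rho_n)\le D_b-D_{b^*}\le\sum_a|D_a|.$$

Take expectations, and average over the base action. ∎

### 3.4 Convergence Theorem

It remains to turn small regret into zero regret. Regret is a sum of products of two nonnegative factors, a probability and a loss. We round in such a way that neither factor can grow by much.

**THEOREM 3.2.** *For every large anonymous game $\Gamma$ and every $e\in(0,1)$, there is an $\epsilon^*>0$ with the following property. If $0<\epsilon<\epsilon^*$ and all agents are $\epsilon$-stage learners, then there is an exact best-reply sequence $\rho_0,\rho_1,\ldots$ such that, with probability 1, in every stage $n$ at least a $1-e$ fraction of the agents learn an exact best reply to $\rho_n$. Moreover, $\sigma_n(a)\ge(1-e)\rho_n(a)$ for all $n$ and $a$.*

**PROOF.** Say that $\sigma\in\Delta(A)$ *rounds to* $\rho\in\Delta(A)$ if

$$\sigma(a)\ge(1-e)\,\rho(a)\quad\text{and}\quad r(a,\sigma)\ge(1-e)\,r(a,\rho)\qquad\text{for all }a\in A. \tag{2}$$

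Fix $\rho$. Each of these $2k$ inequalities either has right side zero, and so holds for all $\sigma$, or holds strictly at $\sigma=\rho$. By continuity, every $\sigma$ in some open neighborhood of $\rho$ rounds to $\rho$. Since $\Delta(A)$ is compact, there is a finite set $F$ such that every distribution rounds to a member of $F$. Add the uniform distribution to $F$.

Since $F$ is finite, there is a $\gamma>0$ such that, for all $\rho,\rho'\in F$, the regret $r(\rho',\rho)$ is either zero or at least $\gamma$. Neither $F$ nor $\gamma$ depends on $\epsilon$. By Lemma 3.1 and (1),

$$r(\sigma_{n+1},\sigma_n)\le kM\sqrt{2k\epsilon}+4K\epsilon\qquad\text{for all }n\text{ and all }\epsilon\le 1/2.$$

Choose $\epsilon^*\in(0,1/2]$ so that the right side is less than $(1-e)^2\gamma$ whenever $\epsilon<\epsilon^*$.

For such an $\epsilon$, round each $\sigma_n$ to some $\rho_n\in F$, taking $\rho_0=\sigma_0$. Multiply the first inequality of (2) at stage $n+1$ by the second at stage $n$, and sum over $a$:

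$$(1-e)^2\,r(\rho_{n+1},\rho_n)\le r(\sigma_{n+1},\sigma_n)<(1-e)^2\gamma.$$

Hence $r(\rho_{n+1},\rho_n)=0$, so every action in the support of $\rho_{n+1}$ is an exact best reply to $\rho_n$. The first inequality of (2) is the last claim of the theorem. It also shows that $\sigma_{n+1}$, the distribution of actions learned in stage $n$, gives this support mass at least $1-e$. ∎

Suppose now that every exact best-reply sequence converges. This follows from the assumption of KFH that all $\eta$-best-reply sequences converge for some $\eta>0$. Then $\rho_n$ is eventually a constant $\rho$ with $r(\rho,\rho)=0$, which is an exact Nash equilibrium. From that stage on, $\sigma_n$ is a mixture with weight $1-e$ on $\rho$. Thus $\|\sigma_n-\rho\|_1\le2e$, and actual play is within $2(e+\epsilon)$ of $\rho$.

### 3.5 Acceptable Parameters

KFH state their theorem for *$\eta$-acceptable* pairs $(e,\epsilon)$, where $\eta>0$. In terms of distributions, they call $\hat\rho$ *$(e,\epsilon)$-close* to $\rho$ if $\hat\rho=\sum_a\sigma(a)a_{\epsilon'}$ for some $\epsilon'\le\epsilon$ and some $\sigma$ with $\|\sigma-\rho\|_1\le2e$. A pair is $\eta$-acceptable if all $\eta$-best-reply sequences converge and $\epsilon$ and $e+\epsilon$ lie below thresholds that guarantee, respectively:

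- **(A1)** in every stage $n$, at least a $1-e$ fraction of the agents learn an action in $ABR_{\eta/2}(\hat\rho_n)$;
- **(A2)** $ABR_{\eta/2}(\hat\rho)\subseteq ABR_\eta(\rho)$ whenever $\hat\rho$ is $(e,\epsilon)$-close to $\rho$.

Their conclusion is that, with probability 1, there is an $\eta$-best-reply sequence such that in each stage $n$ at least a $1-e$ fraction learn a best reply to $\rho_n$. What their proof supplies is an $\eta$-best reply.

KFH use $\eta/(8K)$ as the second threshold. Of the first they assert only that it exists, and any smaller positive number serves as well. Taking it to be at most our $\epsilon^*$, their theorem is a special case of Theorem 3.2, even with "best reply" read as exact. The second threshold and the convergence assumption are not needed.

One may instead read the theorem as covering every pair that satisfies (A1) and (A2), however the thresholds were obtained. These properties are then hypotheses, and it only remains to name the sequence. We record this for completeness, along with explicit thresholds. The reasoning follows KFH and plays no part in Theorem 3.2.

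**PROPOSITION 3.3.** *Let $\eta>0$ and $e\in(0,1)$, and let all agents be $\epsilon$-stage learners. If (A1) and (A2) hold, then there is an $\eta$-best-reply sequence such that, with probability 1, in every stage $n$ at least a $1-e$ fraction learn an $\eta$-best reply to $\rho_n$. Property (A1) holds if $\epsilon\le1/2$ and $kM\sqrt{2k\epsilon}\le e\eta/2$. Property (A2) holds if $e+\epsilon\le\eta/(8K)$.*

**PROOF.** Let $\rho_0=\sigma_0$, and let $\rho_{n+1}$ be $\sigma_{n+1}$ conditioned on $B_n=ABR_{\eta/2}(\hat\rho_n)$. By (A1), $\sigma_{n+1}(B_n)\ge1-e$, so $\|\sigma_n-\rho_n\|_1\le2e$ for all $n$. By (A2), $B_n\subseteq ABR_\eta(\rho_n)$, which proves the first claim.

The condition for (A1) is Markov's inequality applied to Lemma 3.1. For (A2), close distributions are within $2(e+\epsilon)$ of each other, so regrets against them differ by at most $4K(e+\epsilon)\le\eta/2$. ∎

## 4. DISCUSSION

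### The Price of Exactness

The threshold in Theorem 3.2 depends on the game through $\gamma$, while those in Proposition 3.3 depend on it only through $k$, $M$, and $K$. Some further dependence is unavoidable if replies are to be exact.

To see this, let $A=\{a,b,c\}$ and $P=\{0,1\}$, break ties uniformly, and for $0\le\theta\le1/3$ set

$$u(a,\rho)=1-\rho(c),\qquad u(b,\rho)=2/3-\theta,\qquad u(c,\rho)=0.$$

Take $\eta=1/4$. Action $c$ is never an $\eta$-best reply, and $a$ is the only one when $\rho(c)=0$. So every $\eta$-best-reply sequence is concentrated on $a$ from its third term on.

We may take $M=K=1$ for every $\theta$. Fix $e=1/64$ and any $\epsilon$ meeting the explicit conditions of Proposition 3.3. When $\theta=0$, actions $a$ and $b$ are interchangeable in stage 0, so $\sigma_1(a)\le1/2$. The stage length is fixed, so $\sigma_1(a)$ is a polynomial in $\theta$. Hence $\sigma_1(a)<1-e$ for small $\theta>0$, although $a$ is then the only exact best reply to $\rho_0$. Thus "$\eta$-best reply" cannot be replaced by "exact best reply" in Proposition 3.3.

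### Model Assumptions

The proof of Theorem 3.2 uses the Lipschitz condition only to replace $\hat\rho_n$ by $\sigma_n$ at a cost of $4K\epsilon$. If each $u(a,\cdot)$ is merely continuous, it is uniformly continuous, so this cost still tends to zero with $\epsilon$, uniformly in $n$. The theorem therefore holds for continuous utilities. Any other initial distribution can be handled by adding it to $F$ and starting the sequence there.

### Other Learning Algorithms

The rounding argument uses nothing about stage learning except the bound on $r(\sigma_{n+1},\sigma_n)$. It applies to any sequence of populations that starts at $\sigma_0$ and keeps this quantity below $(1-e)^2\gamma$. To treat another learning rule, it suffices to prove such a bound.

## 5. CONCLUSION

The convergence theorem for stage learners in large anonymous games rests on two facts. Sample averages give small expected regret, and compactness reduces the simplex to a finite set on which small regret is zero. Together they show that, for a sufficiently small exploration rate, the population stays near an exact best-reply sequence for all time, whether or not that sequence converges.
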